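\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\MG}{\mathscr{M}_{\mathrm G}}

\begin{document}
\title{Suboptimality of Finite-Letter Marton Coding for a Class of Receiver Message Side Information in AWGN Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the capacity of the scalar AWGN broadcast channel with receiver message side information against Marton coding, that is, superposition and binning (including dirty paper coding) preceded by rate splitting and index coding. The auxiliary random variables are arbitrary and may span $d$ channel uses. Take four receivers with noise variances $N_1<N_2<N_3\le N_4$, where receiver 4 knows the message of receiver 1 and receiver 3 knows that of receiver 2. For each $d$, we prove that Marton coding is strictly suboptimal at all sufficiently low powers. If $N_3=N_4$ and a strictly weaker fifth receiver is added, it is suboptimal for every $d$ at every power. Both statements also hold for jointly Gaussian auxiliaries of unbounded dimension. The better codes carry additional information in a rotation of the whole codeword. In the other direction, we find the capacity for any number of receivers when the side information is symmetric and contains no three-receiver pattern of the kind known as group 4.
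\end{abstract}

\section{Introduction}
We study the scalar additive white Gaussian noise broadcast channel (AWGN BC) in which each receiver requests a private message and may already know some of the others. We ask whether the coding techniques developed for two and three receivers reach the capacity when there are more receivers. We show that they can fail with four.

\subsection{Background}
Without side information, Gaussian superposition coding is optimal \cite{Cover,Bergmans}. With side information, the capacity is known when every receiver decodes everything \cite{Tuncel}, and when there are two receivers \cite{Wu}. For three receivers, Asadi, Ong and Johnson \cite{AOJ,AOJ2} sort the 64 configurations into eight groups and find the capacity for 52 configurations; see also \cite{Sima}. For their group 4 they turn to dirty paper coding \cite{DPC}. In this group the weakest receiver knows the message of the strongest, and this is the only case of a receiver knowing the message of a stronger one. Four receivers in two pairs arise in the downlink of two-pair two-way relaying, whose capacity is known within a constant gap \cite{Sezgin,Yuan}.

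The broadcast schemes in these works have a common form. The messages are split, multiplexed and XORed, and the results address random codebooks that are combined by superposition and binning. This is Marton coding \cite{Marton,Romero} with an index code in front. Without side information, its Gaussian version is optimal even with multiple antennas \cite{WSS}. It is therefore natural to expect that, with enough codebooks and a good enough index code, it achieves the capacity of every scalar AWGN BC with side information.

\subsection{Existing Results and Contributions}
Inner bounds of this kind are known to be loose for specially constructed discrete channels with three receivers \cite{NY,PP}. Huang, Liu and Liu \cite{HLL} recently gave a computer-certified discrete channel with two receivers on which two-letter Marton coding beats one-letter Marton coding. For fading broadcast and interference channels with Gaussian noise, non-Gaussian distributions can improve on Gaussian ones within a given scheme \cite{AZ,HK}.

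Here the channel is the scalar AWGN BC itself, and we rule out every choice of distribution. Let $\CC$ be the capacity region and $\MM_d$ the $d$-letter Marton region with arbitrary auxiliaries. Let $\MG$ be the Marton region with jointly Gaussian auxiliaries and unrestricted $d$. The first three results concern the two-pair configuration of Section~\ref{sec:model}, with $N_1<N_2<N_3\le N_4$.
\begin{enumerate}
\item Each of $\MG,\MM_1,\MM_2,\ldots$ is strictly smaller than $\CC$ below some power threshold, which may depend on $d$ (Theorem~\ref{th:four}).
\item If $N_3=N_4$ and three of the rates are fixed suitably, Marton coding loses a factor of at least $N_2/N_1$ in the remaining rate as the power tends to zero (Theorem~\ref{th:four}).
\item If $N_3=N_4$ and a strictly weaker fifth receiver is added, then all these regions are strictly smaller than $\CC$ at every power. Thus no finite-letter extension is optimal for one fixed channel. A six-receiver version does not need $N_3=N_4$ (Theorem~\ref{th:five}).
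\item For any number of receivers with symmetric side information, Gaussian superposition with index coding is optimal if no three receivers form a member of group 4 (Theorem~\ref{th:pos}). For side information in clusters of size at least two, this condition is also necessary for Marton coding to be optimal at all channel parameters (Corollary~\ref{cor}).
\end{enumerate}
We do not determine the whole capacity region of the two-pair configuration.

Our scheme is related to sending information through a transmission schedule \cite{Kramer} and to bursty signaling at low power \cite{Verdu}. Our converse evaluates a conditional mutual information at noise levels where there is no receiver, a device that goes back to Ozarow \cite{Ozarow}; see also \cite{GN}. The plan of separating two regions at a fixed input distribution, and then forcing that distribution, appears in \cite{HLL}. There it is forced by altering the channel. Here it is forced by Gaussian extremality.

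\section{System Model}\label{sec:model}
\subsection{Channel and Side Information}
Receiver $i\in\{1,\ldots,K\}$ observes $Y_i^{(n)}=X^{(n)}+Z_i^{(n)}$, where the noise is i.i.d.\ $\mathcal N(0,N_i)$ and $0<N_1\le\cdots\le N_K$. It requests $M_i$, of rate $R_i$, and knows a set $\K_i$ of other messages. The messages are independent and uniform, and $\E|X^{(n)}|^2\le nP$. The region $\CC$ is the closure of the set of achievable rate tuples. Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $s_i=1/N_i$.

A sequence of codes \emph{has power $p$} if $|X^{(n)}|^2/n\to p$ in probability. A sequence of power $P$ meets the constraint once its atypically long codewords are replaced by zero and $o(n)$ zeros are appended.

In the \emph{two-pair configuration}, $K=4$ and
\[
\K_4=\{M_1\},\ \ \K_3=\{M_2\},\ \ \K_1\subseteq\{M_4\},\ \ \K_2\subseteq\{M_3\}.
\]
The pairs are $\{1,4\}$ and $\{2,3\}$, and receivers 1, 2 and 4 form a member of group 4. Put $\tilde R_1=R_1$ if $M_4\in\K_1$, and $\tilde R_1=R_1+R_4$ otherwise. Put $\tilde R_2=R_2$ if $M_3\in\K_2$, and $\tilde R_2=R_2+R_3$ otherwise. For $i\ge3$, put $\tilde R_i=R_i$.

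The \emph{five-receiver extension} adds a weakest receiver that knows nothing and whose message nobody knows. The \emph{six-receiver extension} has such a receiver as receiver 6. Its receiver 5 knows $M_1,\ldots,M_4$, and $M_5$ is known to receivers 1 to 4.

\subsection{Marton Schemes}
We use the framework of \cite{Romero}, enlarged to allow side information, index coding and non-unique decoding. A \emph{$d$-letter scheme} treats $d$ channel uses as one symbol. All mutual informations and relative entropies of $d$-letter variables are divided by $d$.

A scheme has a finite set $J$ of codebooks, partially ordered by superposition. A set $L\subseteq J$ is \emph{closed} if it contains the ancestors of each of its members. Codebook $j$ has three attributes.
\begin{itemize}
\item An auxiliary random variable $G_j$ on any standard Borel space. The auxiliaries and the input $X\in\mathbb R^d$ have an arbitrary joint distribution.
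\item A label $W_j$, which is any function of the messages. This covers rate splitting, multiplexing and index coding.
\item A bin index of rate $r_j\ge0$.
\end{itemize}
We write $G_L$ and $W_L$ for subcollections, and $\HH$ for the entropy per channel use of labels and messages. We use only the Shannon inequalities for $\HH$ and the independence of the messages.

Let $\Gamma(L)$ be the relative entropy between the law of $G_L$ and the law obtained by drawing each $G_j$ given only its ancestors. It is assumed finite. Define
\begin{align*}
b(L)&=\textstyle\sum_{j\in L}r_j-\Gamma(L),\\
\psi_i(L)&=\HH(W_L|\K_i)+b(L)-I(G_L;Y_i).
\end{align*}
Say that $L$ \emph{determines} $M_i$ if $\HH(M_i|W_L,\K_i)=0$. A scheme must satisfy the following conditions.

\emph{Encoding:} $b(L)\ge0$ for every closed $L$. This is the mutual covering condition \cite[Lemma~1]{Romero}.

\emph{Decoding:} Receiver $i$ has a closed set $L_i$ that determines $M_i$, and $\psi_i(L_i)\le\psi_i(L)$ for every closed $L\subseteq L_i$ that does not. This is the packing condition, since $\psi_i(L_i)-\psi_i(L)$ is the exponent in the union bound over wrong codeword tuples that agree with the true one on $L$.

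\emph{Achievability:} The rates are achieved by codes of power $\E|X|^2/d$ whose output $Y_i^{(n)}$ is weakly typical for $Y_i$ with probability tending to one. Joint typicality proofs deliver codes of this kind. This condition makes the regions below inner bounds, and is otherwise used only for Theorem~\ref{th:four}(a).

The region $\MM_d$ is the closure of the set of rate tuples obtained by time sharing among $d$-letter schemes with average power $P$. Smaller powers give nothing more, since adding a constant to $X$ changes no information quantity. The region $\MG$ is the closure of the set of rate tuples of schemes of power $P$, with any $d$, in which $(G_J,X)$ is a Gaussian vector. It includes time sharing with power control, by taking products of schemes.

\section{Four Receivers: Proposed Inner and Outer Bounds}
In this section, we give an inner bound on $\CC$ and an outer bound on the Marton regions. We then use the two bounds to separate these regions from $\CC$.

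\subsection{Proposed Inner Bound}
The inner bound rests on the following lemma. It converts any shortfall in the output entropy of the weakest receiver into rate.

\begin{lemma}\label{lem:rot}
Suppose that a sequence of four-receiver codes of power $p$ achieves a rate tuple. Suppose also that, for each $\epsilon>0$, the output $Y_4^{(n)}$ lies with probability tending to one in a set $\mathcal A_n$ of volume at most $(2\pi eN_4)^{n/2}e^{n(F+\epsilon)}$. Then a further message of any rate $\delta<C(ps_4)-F$ can be sent to all receivers, with the same power and the same original rates.
\end{lemma}
\begin{IEEEproof}
Draw independent uniformly distributed orthogonal matrices $O_m$, $m\le e^{n\delta}$. To send $m$ together with the original codeword $x$, transmit $O_mx$. Each receiver adds noise to obtain an output $Y$ with noise variance $N_4$, and looks for the unique $m'$ with $O_{m'}^{\mathsf T}Y\in\mathcal A_n$. The true index passes this test with probability tending to one.

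For $m'\ne m$, the vector $O_{m'}^{\mathsf T}Y$ is uniform on the sphere of radius $|Y|$. Let $\sigma(r)$ be the fraction of the sphere of radius $r$ that lies in $\mathcal A_n$. Put $r_0=e^{-\epsilon}\sqrt{n(p+N_4)}$, so that $\Pr\{|Y|<r_0\}\to0$. Dividing the volume of $\mathcal A_n$ by the area of the sphere of radius $r_0$ gives
\[
\int_{r_0}^\infty\sigma(r)\,dr\le e^{-n(C(ps_4)-F-2\epsilon+o(1))}.
\]
Let $f$ be the density of $Y$, a mixture of Gaussian densities. By the divergence theorem, the density of $|Y|$ at $r\ge r_0$ is
\[
\frac1r\int_{|y|\le r}\operatorname{div}(yf(y))\,dy\le\frac n{r_0}+\int|\nabla f|\le\frac n{r_0}+\sqrt{ns_4}.
\]
This is $O(\sqrt n)$. For small $\epsilon$, the union bound therefore shows that every receiver finds $m$ with probability tending to one. Receiver $i$ then applies its original decoder to $O_m^{\mathsf T}Y_i^{(n)}$, which is distributed as the original output. Some fixed choice of the matrices does as well as the average.
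\end{IEEEproof}

\begin{theorem}\label{th:in}
Let $0<\theta<1$ and $a,q\ge0$ satisfy $\theta a+(1-\theta)q=p$. In the two-pair configuration, codes of power $p$ approach every nonnegative rate tuple with
\begin{equation}\label{in}
\begin{aligned}
\tilde R_1&\le\theta C(as_1),\\
\tilde R_2&\le(1-\theta)C(qs_2),\\
R_3&\le(1-\theta)C(qs_3),\\
R_4&\le C(ps_4)-(1-\theta)C(qs_4).
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Split off a part $M_4'$ of $M_4$ of rate $\min\{R_4,\theta C(as_4)\}$. In a fraction $\theta$ of the time, use a spherical random codebook of power $a$ indexed by $(M_1,M_4')$. In the remaining time, use one of power $q$ indexed by $(M_2,M_3)$. Each receiver searches the codewords of its pair that are consistent with its side information. This succeeds after an arbitrarily small reduction of the rates.

The output of receiver 4 lies with high probability in a product of two balls. Hence Lemma~\ref{lem:rot} applies with $F=\theta C(as_4)+(1-\theta)C(qs_4)$, and the rotation carries the rest of $M_4$.
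\end{IEEEproof}

For small $p$, choose $q=p/2$ and $\theta=\sqrt p$, so that $a=(\sqrt p+p)/2$. Let $R^*(p)$ be the tuple that meets \eqref{in} with equality. As $p\to0$,
\begin{equation}\label{star}
\tilde R_i^*(p)=(1+o(1))\,ps_i/4,\qquad i=1,\ldots,4.
\end{equation}
In particular, $R^*(p)$ is nonnegative for small $p$ when $s_1>s_4$.

\subsection{Proposed Outer Bound on the Marton Regions}
A scheme may have any number of auxiliaries. We reduce them to four.

A \emph{system} is a tuple $(Q,T,U,V,X)$ with $X\in\mathbb R^d$ square integrable. We require that $Q$ is a function of $T$, that $T$ is a function of $U$ and also of $V$, and that $I(U;V|T)<\infty$. Let $Z$ be an independent standard Gaussian vector. For $G\in\{Q,T,U,V,UV\}$, where $UV$ denotes the pair, put
\begin{align*}
F_G(s)&=I(X;\sqrt sX+Z\,|\,G),\\
D(s)&=I(U;V\,|\,T,\sqrt sX+Z).
\end{align*}
The chain rule gives, for all $s\ge0$,
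\begin{equation}\label{D}
0\le D(s)=D(0)+(F_U+F_V-F_T-F_{UV})(s).
\end{equation}

\begin{theorem}\label{th:out}
Consider the two-pair configuration or one of its extensions. For every time sharing of $d$-letter schemes with average power $P$, there are a system with $\E|X|^2=dP$ and a number $\rho\ge0$ such that, with $B=\rho+F_Q(s_4)-F_U(s_4)$,
\begin{align}
R_4&\le B,\label{o1}\\
R_4+R_3&\le B+F_U(s_3)-F_{UV}(s_3)-D(s_3),\label{o2}\\
R_4+\tilde R_2&\le B+F_U(s_2)-D(s_2),\label{o3}\\
\tilde R_1+\tilde R_2&\le\rho+F_Q(s_2)+F_V(s_1).\label{o4}
\end{align}
If $K=4$, then $Q$ is constant and $\rho=0$. If $K>4$, then
\begin{equation}\label{o5}
R_K+\rho\le C(Ps_K)-F_Q(s_K).
\end{equation}
If $K=6$, then also $R_5\le\rho+F_Q(s_5)$. A single Gaussian scheme gives a jointly Gaussian system.
\end{theorem}
\begin{IEEEproof}
First consider a single scheme. Adding a codebook $j$ to a closed set $L$ that contains its ancestors increases $\Gamma$ by $I(G_j;G_L|G_{\mathrm{anc}(j)})$. Hence, for closed $L$ and $L'$,
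\begin{multline}\label{b}
b(L)+b(L')-b(L\cap L')\\
=b(L\cup L')+I(G_L;G_{L'}|G_{L\cap L'}).
\end{multline}
If $s_i\ge s_j$ and $\HH(\K_j|W_L,\K_i)=0$, then
\begin{equation}\label{ex}
\psi_i(L\cup L')-\psi_i(L)\le\psi_j(L')-\psi_j(L\cap L').
\end{equation}
This follows from \eqref{b} and the two inequalities
\begin{align*}
\HH(W_{L'}|W_L,\K_i)&\le\HH(W_{L'}|W_{L\cap L'},\K_j),\\
I(G_{L'};Y_i,G_L|G_{L\cap L'})&\ge I(G_{L'};Y_j|G_{L\cap L'}).
\end{align*}

By \eqref{ex} with $i=j$, a union of minimizers of $\psi_i$ is a minimizer. Let $J_i$ be the largest minimizer among all closed sets. By the decoding condition, some minimizer $L'$ among the closed subsets of $L_i$ determines $M_i$. Taking $L=J_i$ and $j=i$ in \eqref{ex} gives $L'\subseteq J_i$. Thus $J_i$ determines $M_i$.

Suppose that $s_i\ge s_j$ and $\K_j\subseteq\K_i\cup\{M_i\}$. Then \eqref{ex} with $L=J_i$ and $L'=J_j$ gives $J_j\subseteq J_i$, and so $\HH(M_j|W_{J_i},\K_i)=0$. This applies to $(i,j)=(1,4)$ and $(2,3)$. If $K>4$, it also applies to $j=K$ and every $i$.

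If $K>4$, put $J_0=J_K$, $R_0=R_K$, $Q=G_{J_0}$ and $\rho=I(Q;Y_K)-R_K$. Then $\psi_K(J_0)\le\psi_K(\emptyset)=0$ reads
\[
\HH(W_{J_0})+b(J_0)\le R_0+\rho .
\]
The left side is at least $R_0$, so $\rho\ge0$. Inequality \eqref{o5} follows from $I(X;Y_K)\le C(Ps_K)$. If $K=4$, put $J_0=\emptyset$ and $R_0=\rho=0$, with $Q$ constant. In both cases, $\psi_i(J_i)\le\psi_i(J_0)$ gives
\begin{equation}\label{single}
\HH(W_{J_i}|\K_i)+b(J_i)\le R_0+\rho+I(G_{J_i};Y_i|Q).
\end{equation}
For $i=4$, and for $i=5$ when $K=6$, the left side is at least $R_0+R_i$. This proves \eqref{o1} with $U=G_{J_4}$, and the bound on $R_5$.

Now let $i$ and $j$ belong to different pairs, and let $L=J_i\cap J_j$. The inequality $\psi_j(J_j)\le\psi_j(L)$ reads
\[
\HH(W_{J_j}|W_L,\K_j)+b(J_j)-b(L)\le I(G_{J_j};Y_j|G_L).
\]
Add it to \eqref{single}. The two entropies sum to at least
\[
\HH(W_{J_i\cup J_j}|\K_i,\K_j)\ge R_0+\tilde R_i+\tilde R_j .
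\]
By \eqref{b} and the encoding condition, the terms in $b$ sum to at least $I(G_{J_i};G_{J_j}|G_L)$. Expanding $I(G_{J_j};G_{J_i},Y_j|G_L)$ in two ways, we obtain
\begin{multline}\label{pair}
\tilde R_i+\tilde R_j\le\rho+I(G_{J_i};Y_i|Q)+I(G_{J_j};Y_j|G_{J_i})\\
-I(G_{J_i};G_{J_j}|G_L,Y_j).
\end{multline}

Put $T=G_{J_2\cap J_4}$ and $V=(G_{J_3},T)$. Note that $V$ is a function of $G_{J_2}$. For $(i,j)=(4,3)$, the variable $G_L$ is a function of $T$, which is a function of $U$. So the subtracted term in \eqref{pair} is at least $D(s_3)$, and \eqref{o2} follows. For $(i,j)=(4,2)$, that term is at least $D(s_2)$, and \eqref{o3} follows. For $(i,j)=(2,1)$, we drop it and use $I(X;Y_1|G_{J_2})\le F_V(s_1)$ to get \eqref{o4}.

For time sharing, adjoin the index of the scheme to $Q,T,U,V$ and average, using the concavity of $C$ for \eqref{o5}. If $K=4$, then replace $Q$ by a constant, which cannot decrease $F_Q$.
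\end{IEEEproof}

\subsection{Evaluation of the Proposed Inner and Outer Bounds}
In this subsection and in Section~\ref{sec:five}, we assume $N_1<N_2<N_3\le N_4$.

\begin{theorem}\label{th:four}
Consider the two-pair configuration with $N_1<N_2<N_3\le N_4$. Let $\MM$ be $\MG$, or $\MM_d$ for a fixed $d$.

(a) For all sufficiently small $P$, we have $\MM\ne\CC$.

(b) Let $N_3=N_4$, and fix $R_i=R_i^*(P)$ for $i=2,3,4$. As $P\to0$, the largest $\tilde R_1$ in $\CC$ is $(1+o(1))P/(4N_1)$, whereas every such tuple in $\MM$ has $\tilde R_1\le(1+o(1))P/(4N_2)$.
\end{theorem}

The idea is as follows. The tuple $R^*$ requires receivers 2 and 3 both to be almost unaffected by the signal for the other pair. Dirty paper coding can arrange this at only one noise level. If the input is Gaussian, receiver 2 must therefore decode that signal, which limits its rate. Sending the signal in a short burst avoids the limit, but it makes the input non-Gaussian and so costs receiver 4 some rate. The rotation recovers this cost exactly.

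We prove the theorem through three lemmas. A \emph{class} of systems means either all systems with a given $d$, or all jointly Gaussian systems of any dimension.

\begin{lemma}\label{lem:rigid}
Take a sequence of systems from one class in which $X$ given $Q$ has law $\mathcal N(m(Q),pI)$, with $p\to0$. If $R^*(p)$ satisfies \eqref{o1}--\eqref{o3} with $\rho=o(p^2)$, then $F_V(s_1)=o(p)$.
\end{lemma}
\begin{IEEEproof}
Write $X=m(Q)+\sqrt p\,\xi$, so that $\xi$ is standard Gaussian. Put $\Sigma_G=\Cov(\xi|G)$ and
\begin{gather*}
t=\E[\xi|T],\quad u=\E[\xi|U]-t,\quad v=\E[\xi|V]-t,\\
z=\xi-t-u-v.
\end{gather*}
For random symmetric matrices, let $\tau(A)=\E\tr A/d$ and $\|A\|_r=\tau(|A|^r)^{1/r}$. For random vectors, let $\langle\eta,\eta'\rangle=\E[\eta^{\mathsf T}\eta']/d$, with norm $\|\eta\|$.

\emph{Step 1: Covariance estimates.} Every conditional covariance of $\xi$ or $u$ used below is bounded in $\|\cdot\|_3$. For fixed $d$, this follows from Jensen's inequality. For Gaussian systems, these matrices lie between $0$ and $I$. Since $\|A\|_2^4\le\|A\|_1\|A\|_3^3$, convergence in $\|\cdot\|_1$ implies convergence in $\|\cdot\|_2$ for these matrices and their differences. The Cauchy--Schwarz inequality also gives
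\begin{equation}\label{cs}
\|\Cov(\eta|G)-\Cov(\eta'|G)\|_1\le\|\eta-\eta'\|(\|\eta\|+\|\eta'\|).
\end{equation}
Let $\eta\in\{\xi,u\}$, and let $G$ be a function of $G'$. We claim that
\begin{equation}\label{small}
I(\eta;G'|G)\to0\ \Rightarrow\ \|\Cov(\eta|G')-\Cov(\eta|G)\|_1\to0.
\end{equation}
For fixed $d$, use a maximal coupling, given $G'$, of $\eta$ with a vector $\eta'$ of conditional law $P_{\eta|G}$. Pinsker's inequality gives $\Pr\{\eta\ne\eta'\}\to0$. The fourth moments are bounded, so $\|\eta-\eta'\|\to0$, and \eqref{cs} with conditioning on $G'$ proves the claim. For jointly Gaussian variables, the two covariances satisfy $A'\preceq A\preceq I$. Working on the range of $A$, we have
\[
2d\,I(\eta;G'|G)=-\log\det(A^{-1}A')\ge\tr(A-A'),
\]
which again proves the claim.

Let $\Sigma_{G,\gamma}=\Cov(\xi|G,\sqrt\gamma\,\xi+Z)$. The first two derivatives of $I(\xi;\sqrt\gamma\,\xi+Z|G)$ in $\gamma$ are $\frac12\tau(\Sigma_{G,\gamma})$ and $-\frac12\tau(\Sigma_{G,\gamma}^2)$ \cite{GSV,PPal}. This information is at most $\gamma/2$. By \eqref{small}, $\|\Sigma_{G,\gamma}-\Sigma_G\|_2\to0$ uniformly for $\gamma\le ps_1$. Thus, uniformly on $[0,s_1]$,
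\begin{equation}\label{taylor}
F_G(s)=\frac{ps}2\tau(\Sigma_G)-\frac{p^2s^2}4\tau(\Sigma_G^2)+o(p^2).
\end{equation}

\emph{Step 2: The matrix $\Sigma_U$ is nearly constant.} Put $e(s)=F_U(s)-(1-\theta)C(ps/2)$. Since $F_Q(s)=C(ps)$, conditions \eqref{o1}--\eqref{o3} become
\begin{equation}\label{e}
\begin{aligned}
e(s_4)&\le\rho,\\
D(s_3)+F_{UV}(s_3)&\le e(s_3)-e(s_4)+\rho,\\
D(s_2)&\le e(s_2)-e(s_4)+\rho.
\end{aligned}
\end{equation}
Let $\beta=(1-\theta)/2$, which tends to $1/2$. By \eqref{taylor}, $e(s)=p^2(xs-ys^2)+o(p^2)$, where
\[
x=\frac{\tau(\Sigma_U)-\beta}{2p},\qquad y=\frac{\tau(\Sigma_U^2)-\beta^2}4.
\]
The first and third lines of \eqref{e} give
\begin{equation}\label{xy}
(s_2+s_4)y-o(1)\le x\le s_4y+o(1).
\end{equation}
As $y$ is bounded, so is $x$. Hence $\tau(\Sigma_U)-\beta\to0$, and $4y=\|\Sigma_U-\beta I\|_2^2+o(1)$. But \eqref{xy} implies $y\le o(1)$. So $x$ and $y$ tend to zero, and $\|\Sigma_U-I/2\|_2\to0$.

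It follows that $e(s)=o(p^2)$. By \eqref{e}, the quantities $D(s_2)$, $D(s_3)$ and $F_{UV}(s_3)$ are all $o(p^2)$. The last of these and \eqref{taylor} give $\tau(\Sigma_{UV})\to0$, and so $\|\Sigma_{UV}\|_2\to0$.

\emph{Step 3: A nonnegative quadratic with two zeros.} By \eqref{D} and \eqref{taylor}, up to an error $o(p^2)$, the function $D(s)$ equals
\[
D(0)+\frac{ps}2\tau(\Sigma_U+\Sigma_V-\Sigma_T-\Sigma_{UV})+\kappa p^2s^2,
\]
where $4\kappa=\tau(\Sigma_T^2+\Sigma_{UV}^2-\Sigma_U^2-\Sigma_V^2)$. This polynomial is $o(p^2)$ at the distinct points $s_2$ and $s_3$. On $[0,s_1]$, it therefore equals $\kappa p^2(s-s_2)(s-s_3)+o(p^2)$. Using $D\ge0$ at $s=0$ and at $s=(s_2+s_3)/2$, we get $\kappa\to0$. All coefficients of the polynomial are then $o(p^2)$. In particular,
\[
D(0)\to0,\qquad\tau(\Sigma_U+\Sigma_V-\Sigma_T)\to0.
\]

\emph{Step 4: The matrix $\Sigma_V$ vanishes.} Since $I(u;V|T)\le D(0)$, \eqref{small} gives $\|\Cov(u|V)-\Cov(u|T)\|_1\to0$. Taking traces and using $\E[u|T]=0$, we get $\|\E[u|V]\|\to0$. Hence $\langle u,v\rangle\to0$, and
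\[
\|z\|^2=\tau(\Sigma_U+\Sigma_V-\Sigma_T)+2\langle u,v\rangle\to0.
\]
By \eqref{cs} and the law of total covariance, with errors measured in $\|\cdot\|_2$,
\begin{align*}
\Sigma_V&=\Cov(u+z|V)=\Cov(u|T)+o(1),\\
\Sigma_T&=\E[\Sigma_U|T]+\Cov(u|T)=I/2+\Sigma_V+o(1).
\end{align*}
Substitution gives $4\kappa=\tau(\Sigma_V)+o(1)$. Thus $\tau(\Sigma_V)\to0$, and $F_V(s_1)\le ps_1\tau(\Sigma_V)/2=o(p)$.
\end{IEEEproof}

The Marton regions are closures, so we must also treat inputs that are Gaussian only in the limit. We use the entropy power inequality in the following form \cite{Bergmans,DCT}. For $\sigma>\sigma'>0$ and $\lambda\ge0$,
\begin{equation}\label{epi}
F_Q(\sigma)=C(\lambda\sigma)\ \Rightarrow\ F_Q(\sigma')\ge C(\lambda\sigma').
\end{equation}
For constant $Q$, equality holds only if $X$ is Gaussian with covariance $\lambda I$.

\begin{lemma}\label{lem:replace}
Fix $p,P>0$. Take a sequence of systems from one class with $\E|X|^2\le dP$. Suppose that either

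(i) $Q$ is constant, $p=P$ and $F_Q(s_4)\to C(Ps_4)$, or

(ii) $F_Q(s)\to C(ps)$ at two points $\sigma>\sigma'>0$.

\noindent Then, within the class, $X$ can be replaced by a vector $X'$ of conditional law $\mathcal N(m(Q),pI)$ given $Q$, so that each $F_G(s)$ and $D(s)$ changes by $o(1)$.
\end{lemma}
\begin{IEEEproof}
Put $\Delta=X-X'$ and $I_\Delta(s)=I(\Delta;\sqrt s\Delta+Z)$. We write $I_\mu(s)$ for the same quantity when the input has law $\mu$. Let $F_G^\circ$ denote $F_G$ computed with $X'$.

For $0<\alpha<1$, split a noise of variance $1/s$ into independent parts of variances $(1-\alpha)/s$ and $\alpha/s$, and add them to $X'$ and $\Delta$. Data processing gives $F_G(s)\le F_G^\circ(s/(1-\alpha))+I_\Delta(s/\alpha)$. The derivative of $F_G^\circ$ is at most $1/(2s)$, and the roles of $X$ and $X'$ can be exchanged. Therefore
\begin{equation}\label{cont}
|F_G(s)-F_G^\circ(s)|\le-\tfrac12\log(1-\alpha)+I_\Delta(s/\alpha).
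\end{equation}
In view of \eqref{D}, it suffices to make $I_\Delta(s)\to0$ for every $s$.

\emph{Fixed $d$.} If $w=\Pr\{|\Delta|>\epsilon\}$ and $h_2$ is the binary entropy, then
\[
I_\Delta(s)\le h_2(w)+w\,C(s\E|\Delta|^2/w)+s\epsilon^2/2.
\]
So it suffices that $\Delta\to0$ in probability with bounded second moments. By \eqref{cont}, this also shows that $I_\mu(s)$ is continuous in $\mu$ on the set $\mathcal P_c$ of laws with second moment at most $c$. Here $\mathcal P_c$ carries the Wasserstein distance of order one, in which it is compact.

In case (i), every limit point of the law of $X$ achieves the Gaussian capacity and so equals $\mathcal N(0,PI)$. An optimal coupling gives $X'$.

In case (ii), put $\omega=(p+1/\sigma')/(p+1/\sigma)$ and
\[
\Psi(\mu)=\omega\,[I_\mu(\sigma')-C(p\sigma')]-[I_\mu(\sigma)-C(p\sigma)].
\]
The function $\omega C(\lambda\sigma')-C(\lambda\sigma)$ strictly decreases for $\lambda<p$ and strictly increases for $\lambda>p$. By \eqref{epi}, $\Psi\ge0$, with equality only at translates of $\mathcal N(0,pI)$. The conditional law $\mu_Q$ of $X$ satisfies $\E\Psi(\mu_Q)\to0$ and $\Pr\{\mu_Q\notin\mathcal P_c\}\le dP/c$. By compactness, the distance from $\mu_Q$ to $\mathcal N(\E[X|Q],pI)$ tends to zero in probability. Generate $X'$ from $(Q,X)$ by an optimal coupling, chosen measurably in $Q$ \cite[Corollary~5.22]{Villani}. Then $\Delta\to0$ in probability, and $\E|X'|^2\le d(P+p)$.

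\emph{Gaussian systems.} Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $\Cov(X|Q)$. Their average is at most $P$. For each $\epsilon>0$, the fraction $w$ of them with $|\sqrt{\lambda_k}-\sqrt p|>\epsilon$ tends to zero. In case (i), this follows from the strict concavity of $C$. In case (ii), it holds because the average of $\Psi(\mathcal N(0,\lambda_k))$ tends to zero.

Rescale each eigencomponent of $X-\E[X|Q]$ to variance $p$, using a fresh Gaussian variable where $\lambda_k=0$. By Jensen's inequality,
\[
I_\Delta(s)\le w\,C(s(P+p)/w)+s\epsilon^2/2,
\]
so $I_\Delta(s)\to0$.
\end{IEEEproof}

\begin{lemma}\label{lem:comb}
Fix a class and $\epsilon>0$. There is $p_0>0$, not depending on $P$, with the following property. Let $p<p_0$, and take a sequence of systems as in Lemma~\ref{lem:replace}. Suppose that they satisfy \eqref{o1}--\eqref{o4} with $\rho\to0$, for rates that converge to a tuple $R$ with $R_i=R_i^*(p)$ for $i=2,3,4$. Then $\tilde R_1\le(1+\epsilon)ps_2/4$.
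\end{lemma}
\begin{IEEEproof}
Otherwise there are counterexamples with $p\to0$. For each such $p$, apply Lemma~\ref{lem:replace} and go far enough along the sequence. This gives one system in which $X$ given $Q$ is $\mathcal N(m(Q),pI)$ and $R$ satisfies \eqref{o1}--\eqref{o4} with $\rho=p^3$. By Lemma~\ref{lem:rigid}, \eqref{o4} and \eqref{star},
\[
\tilde R_1\le C(ps_2)-\tilde R_2^*(p)+o(p)=ps_2/4+o(p),
\]
which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:four}]
(a) Fix $\epsilon>0$ with $(1+\epsilon)s_2<s_1$. By \eqref{star}, for all small $P$ we have $P<p_0$ and $\tilde R_1^*(P)>(1+\epsilon)Ps_2/4$. Let $R$ maximize $R_1$ among the tuples of $\CC$ with $R_i=R_i^*(P)$ for $i=2,3,4$. Theorem~\ref{th:in} gives $\tilde R_1\ge\tilde R_1^*(P)$.

Suppose that $R\in\MM$. Take schemes whose rates converge to $R$, and their systems from Theorem~\ref{th:out}. By Lemma~\ref{lem:comb}, $F_Q(s_4)$ does not converge to $C(Ps_4)$. So $F_Q(s_4)\le C(Ps_4)-2\delta$ along a subsequence, for some $\delta>0$.

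By the achievability condition, Lemma~\ref{lem:rot} applies to each of these schemes with $F=F_Q(s_4)$ and with the typical set as $\mathcal A_n$. Under time sharing we take the product of the typical sets and use the concavity of entropy. We can thus add $\delta$ to $R_1$ in each scheme. In the limit, $(R_1+\delta,R_2,R_3,R_4)\in\CC$. This contradicts the choice of $R$.

(b) Take schemes whose rates converge to a tuple with the stated $R_2,R_3,R_4$. Since $s_3=s_4$, \eqref{o2} gives $R_3+R_4\le F_Q(s_4)$ for each scheme. Also $R_3^*(P)+R_4^*(P)=C(Ps_4)$. So condition (i) of Lemma~\ref{lem:replace} holds, and Lemma~\ref{lem:comb} gives the bound for $\MM$.

For $\CC$, the lower bound follows from Theorem~\ref{th:in} and \eqref{star}. For the upper bound, note that receivers 1 and 2, after decoding their own messages, can simulate receivers 4 and 3 respectively. Reveal $\K_1\cup\K_2$ to everyone. Then $(\tilde R_1,\tilde R_2)$ is achievable on the two-receiver channel without side information. By \cite{Bergmans}, $\tilde R_1/s_1+\tilde R_2/s_2\le P/2$. Now use \eqref{star} for $\tilde R_2$.
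\end{IEEEproof}

The ratio $N_2/N_1$ in part (b) can be arbitrarily large. It measures the loss in one coordinate with the others held fixed. The Euclidean distance from $R^*(P)$ to the Marton regions is small, since the rotation carries a rate of only $O(P^{3/2})$.

The separation in part (b) persists when $N_3$ and $N_4$ are perturbed slightly in either direction, with $P$ fixed. Indeed, the proof of Theorem~\ref{th:out} does not use their order, and each $F_G$ changes by at most $\frac12|\log(s'/s)|$ between $s$ and $s'$. Lemma~\ref{lem:comb} absorbs such changes in $\rho$. A nearby tuple remains achievable by coding for the larger of the two variances.

\section{Five and Six Receivers: Every Finite-Letter Region Is Suboptimal}\label{sec:five}
The power threshold in Theorem~\ref{th:four} may depend on $d$. In this section, we remove the threshold. An added weakest receiver takes all the power except an arbitrarily small part $p$, so that a single channel contains the two-pair problem at every small power.

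\begin{theorem}\label{th:five}
Let $N_1<N_2<N_3\le N_4$. Consider the five-receiver extension with $N_3=N_4<N_5$, or the six-receiver extension with $N_5<N_6$. For every $P>0$, we have $\MG\ne\CC$, and $\MM_d\ne\CC$ for every $d$.
\end{theorem}
\begin{IEEEproof}
Fix the region $\MM$ in question and $\epsilon>0$ with $(1+\epsilon)s_2<s_1$. Choose $p<\min\{P,p_0\}$ so small that $R^*(p)$ is nonnegative and $\tilde R_1^*(p)>(1+\epsilon)ps_2/4$. Extend $R^*(p)$ by
\[
R_K=C(Ps_K)-C(ps_K),
\]
and by $R_5=C(ps_5)$ if $K=6$.

This tuple lies in $\CC$. Start with the code of power $p$ from Theorem~\ref{th:in}. If $K=6$, apply a further random rotation indexed by $M_5$. Receivers 1 to 4 can undo it. Receiver 5 knows the unrotated codeword, so it faces a spherical random codebook of power $p$.

Finally, add a codeword for $M_K$ from an independent spherical codebook of power $P-p$. With minimum-distance decoding, the error probability of this codebook depends on the remaining signal and noise only through the norm of their sum \cite{Lapidoth}. So every receiver can decode and subtract it at rates up to $C((P-p)/(p+N_K))=R_K$.

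Suppose that the tuple lies in $\MM$. Take schemes whose rates converge to it, and their systems. Let $\sigma=s_{K-1}$, so that $\sigma>s_K$. Theorem~\ref{th:out} gives
\begin{equation}\label{two}
\begin{aligned}
\rho+F_Q(s_K)&\le C(ps_K)+o(1),\\
\rho+F_Q(\sigma)&\ge C(p\sigma)-o(1).
\end{aligned}
\end{equation}
The first line is \eqref{o5}. The second comes from \eqref{o2} if $K=5$, and from the bound on $R_5$ if $K=6$.

Define $\lambda$ by $F_Q(\sigma)=C(\lambda\sigma)$. By \eqref{epi}, $F_Q(s_K)\ge C(\lambda s_K)$. The first line of \eqref{two} then gives $\lambda\le p+o(1)$. Subtracting the two lines gives
\[
C(\lambda\sigma)-C(\lambda s_K)\ge C(p\sigma)-C(ps_K)-o(1).
\]
The left side is strictly increasing in $\lambda$, so $\lambda\to p$. Hence $\rho\to0$, and $F_Q(s)\to C(ps)$ at both $\sigma$ and $s_K$. This is condition (ii) of Lemma~\ref{lem:replace}. Lemma~\ref{lem:comb} now contradicts the choice of $p$.
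\end{IEEEproof}

\section{Symmetric Side Information: When Superposition Is Optimal}
In this section, $K$ is arbitrary, and $M_j\in\K_i$ exactly when $M_i\in\K_j$. We show that Marton coding can then fail only in the presence of group 4.

Write $i\prec j$ if $i<j$ and $M_i\notin\K_j$. Receivers $i<j<k$ form a member of group 4 exactly when $i\prec j\prec k$ and $i\not\prec k$. So there is no such triple exactly when $\prec$ is transitive.

\begin{theorem}\label{th:pos}
Suppose that the side information is symmetric and $\prec$ is transitive. Then $\CC$ is the set of nonnegative tuples with
\[
R_i\le C(v_is_i)-C(u_is_i),\qquad i=1,\ldots,K,
\]
for some intervals $[u_i,v_i]\subseteq[0,P]$ such that $v_i\le u_j$ whenever $i\prec j$. Gaussian superposition with index coding achieves this region, so $\MM_1=\MG=\CC$.
\end{theorem}
\begin{IEEEproof}
Cut $[0,P]$ at all the endpoints. Each resulting layer $[x,y]$ has a Gaussian codebook of power $y-x$. Each $M_i$ whose interval contains the layer contributes a piece of rate less than $C(ys_i)-C(xs_i)$. The layer carries the XOR of these pieces, padded with zeros.

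Receiver $k$ decodes the layers successively from $P$ down to $u_k$, using its side information. In a layer inside its own interval, it knows every piece but its own. In a layer above $v_k$, each unknown piece belongs to some $j\succ k$, and $s_j\le s_k$. In both cases, the XOR of the unknown pieces has rate less than $C(ys_k)-C(xs_k)$. So the layer can be decoded.

For the converse, take an achievable tuple. Define recursively $u_j=\max_{i\prec j}v_i$, with an empty maximum equal to zero, and define $v_j$ by $R_j=C(v_js_j)-C(u_js_j)$. Following the maximizers back from $j$ gives a chain whose intervals tile $[0,v_j]$. By transitivity, no receiver in the chain knows the message of another. Reveal all other messages to everyone. By \cite{Bergmans}, the rates of the chain require power at least $v_j$. Hence $v_j\le P$.
\end{IEEEproof}

In the downlink of multi-pair relaying, the receivers form clusters of two. The following corollary allows larger clusters as well.

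\begin{corollary}\label{cor}
Partition the receivers into clusters of size at least two, and let each receiver know exactly the other messages of its cluster. Let $\MM$ be $\MG$, or $\MM_d$ for a fixed $d$. Then $\MM=\CC$ for all $P$ and all $N_1\le\cdots\le N_K$ if and only if every cluster consists of consecutive receivers.
\end{corollary}
\begin{IEEEproof}
If the clusters are consecutive, then $\prec$ is transitive and Theorem~\ref{th:pos} applies.

Otherwise, some receiver lies between two members of another cluster. Take these three receivers and a second member of the first receiver's cluster. The two strongest of the four lie in different clusters. Call them 1 and 2, and call their partners 4 and 3. Choose noise variances with $N_1<N_2<N_3=N_4$.

The tuple $R^*(P)$, with all other rates zero, lies in $\CC$. Given any scheme, add all other messages to $\K_1,\ldots,\K_4$. By the argument for \eqref{ex}, this can only enlarge the sets $J_i$, so they still determine the $M_i$. The proof of Theorem~\ref{th:out} for $K=4$ then applies unchanged. As in Theorem~\ref{th:four}(b), the tuple lies outside $\MM$ for small $P$.
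\end{IEEEproof}

\section{Conclusion}
We compared Marton coding with the capacity of the scalar AWGN BC with receiver message side information. For symmetric side information without a group 4 triple, Gaussian superposition with index coding is optimal. For the two-pair configuration with $N_1<N_2<N_3\le N_4$, each finite-letter Marton region is strictly suboptimal at low power. For the five- and six-receiver channels of Theorem~\ref{th:five}, all of them are suboptimal at every power, as is Gaussian Marton coding of unbounded dimension. The exact capacity region of the two-pair configuration remains open, and so does the question of whether a single four-receiver channel defeats every $d$.

\end{document}
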